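# Linear-time separable cuts with a constant integrality gap for concave utility functions composed with a set-union operator under a matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of the expected value of a concave, strictly increasing, and differentiable utility function composed with a set-union operator. Coniglio, Furini, and Ljubić (Mathematical Programming 196:9–56, 2022) reformulated this problem with outer-approximation and Benders cuts that can be separated in linear time. We observe that the integrality gap of their reformulation is unbounded, even with an exponential utility and a cardinality constraint. We then introduce a family of cuts that dominates theirs and, after one initial sorting, can still be separated exactly in linear time at every fractional point. Under a matroid constraint, its integrality gap is at most $e/(e-1)$ if the marginal utility is completely monotone, as it is for the exponential, logarithmic, power, and logit utilities. No bound computable in polynomial time has a better guarantee unless $\mathcal P=\mathcal{NP}$. For arbitrary concave utilities and a matroid constraint, we determine the exact worst-case gap of the new cuts, which is $1.7127\ldots$, and we give polynomial-size convex formulations with gap $e/(e-1)+\varepsilon$ for each fixed $\varepsilon>0$.

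**Keywords** Submodular maximization · Benders decomposition · Integrality gap · Stochastic maximal covering location problems

**Mathematics Subject Classification** 90C57 · 90C27 · 90C11

## 1 Introduction

Concave functions of a covered demand model risk aversion and diminishing returns in facility location, marketing, and influence maximization (Ahmed and Atamtürk [2], Coniglio et al. [9]). Branch-and-cut methods for these problems need inequalities that are cheap to separate and that give a tight bound. In this article, we construct a family for which both properties can be proved.

### 1.1 The problem introduced in Coniglio et al. [9]

A set $N$ of $n$ items and a set $\hat N$ of $\hat n$ metaitems are joined by a bipartite graph with edge set $E$ and no isolated vertices. Metaitem $\ell$ covers the items in $N(\ell)$, and item $j$ is covered by the metaitems in $\hat N(j)$. For $S\subseteq\hat N$, let $N(S):=\bigcup_{\ell\in S}N(\ell)$. Each scenario $i$ of a finite set $M$ has a probability $\pi_i>0$, item values $a_{ij}\ge0$, and an offset $d_i\ge0$. Throughout, a *utility function* is a concave, strictly increasing, and differentiable function $f:\mathbb R_+\to\mathbb R$. Given a polytope $Y\subseteq[0,1]^{\hat n}$, the problem is

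$$
Z:=\max\Big\{\sum_{i\in M}\pi_i\,f\Big(d_i+\sum_{j\in N(S)}a_{ij}\Big):\ S\subseteq\hat N,\ \mathbf 1_S\in Y\Big\}.\tag{1}
$$

We speak of a *matroid constraint* when $Y$ is the independence polytope of a matroid. The cardinality and partition constraints of [9] are of this type.

Let $Z^0:=\sum_i\pi_if(d_i)$ be the value of the empty set. The *gap* of an upper bound $\bar Z\geq Z$ is $(\bar Z-Z^0)/(Z-Z^0)$. It does not change if a constant is added to $f$, and it bounds $\bar Z/Z$ from above if $Z^0\ge0$. The *integrality gap* of a formulation is the gap of its continuous relaxation.

The main result of [9] is an exact reformulation of (1), called Ref(OA+BC), in which the item variables are projected out. Its cuts can be separated at fractional points in time $O(|E|)$ per scenario. They also dominate the cuts obtained by combining outer approximation with submodular inequalities [9, Propositions 5, 6, 10, and 11]. No guarantee on the resulting bound is given there.

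### 1.2 Related bounds and inequalities

For affine $f$, Problem (1) is a maximal covering problem, whose natural relaxation has gap at most $e/(e-1)$ under a matroid constraint (Ageev and Sviridenko [1], Calinescu et al. [7]). The closure of the submodular cuts of Nemhauser and Wolsey [16] has the same guarantee for every increasing submodular function, but it is $\mathcal{NP}$-hard to evaluate [7]. For exponential $f$, the objective of (1) can be written as a coverage function over exponentially many items. Karimi et al. [14] treat the relaxations of such implicit coverage functions by sampling.

Bai et al. [3] analyze a class of concave extensions that includes the one underlying Ref(OA+BC), with a guarantee that depends on the instance. Barman et al. [5] and Fahrbach et al. [10] obtain tight ratios for concave functions of unweighted counts. Without the set-union operator, lifted inequalities are given by Ahmed and Atamtürk [2], Shi et al. [18], and Li et al. [15].

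The construction closest to ours is the water-filling relaxation of Feng et al. [12] for Nash social welfare with additive valuations. When the covering graph is a matching, our function $\Gamma$ in Sect. 3.2 is their function with a general utility in place of the logarithm. The water level is their idea. What we add is the treatment of overlapping metaitems and the comparison with the multilinear extension. Our cuts also use the familiar form of the Benders cuts for uncapacitated facility location; see Fischetti et al. [13].

### 1.3 Contribution and outline of the paper

We introduce *scaled Benders cuts*, in which the slope of the outer approximation depends on the metaitem. They give an exact reformulation, Ref(OA+SBC), with the following properties.

1. Every cut of Ref(OA+BC) is dominated by one of the new cuts. After one sorting per scenario, exact separation at a fractional point takes time $O(|E|)$ per scenario. As in [9], we count an evaluation of $f$ or $f'$ as one operation.
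2. Under a matroid constraint, the integrality gap is at most $e/(e-1)$ if $f'$ is completely monotone. This includes the function $f(z)=1-\exp(-z/\lambda)$ of [2, 9], for which the gap of Ref(OA+BC) can be arbitrarily close to $\hat n$.
3. Under a matroid constraint, the supremum of the integrality gap over all utility functions is exactly $1/\alpha=1.7127\ldots$, where

$$
\kappa:=1-\frac1e,\qquad \alpha:=1-\kappa\exp\Big(-\frac{e-2}{e-1}\Big)=0.5838\ldots
$$

Unless $\mathcal P=\mathcal{NP}$, no polynomial-time bound improves on $e/(e-1)$ for any fixed utility function. For arbitrary utilities and a matroid constraint, we come within any fixed $\varepsilon>0$ of this constant with a polynomial-size convex formulation, for which linear-time separation is not claimed. All these results concern upper bounds. A feasible solution with ratio $1-1/e$ can already be found by the algorithm of Calinescu et al. [8].

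Section 2 collects notation and known facts. Section 3 presents the cuts and their separation, and Sect. 4 analyzes their strength. Section 5 gives the convex formulation, and Sect. 6 concludes. The two main estimates are proved in the Appendix.

## 2 Preliminaries

When a single scenario is considered, we drop its index and write

$$
\varphi(z):=f(d+z)-f(d),\qquad a(T):=\sum_{j\in T}a_j,\qquad q(S):=a(N(S)),\qquad h(S):=\varphi(q(S)).
$$

The *size* of metaitem $\ell$ is $A_\ell:=a(N(\ell))$. Marginal contributions are denoted by $\varrho^h_\ell(S):=h(S\cup\{\ell\})-h(S)$, and likewise for other set functions. For $y\in[0,1]^{\hat n}$ and $p\ge0$, let

$$
Q(y):=\sum_{j\in N}a_j\min\Big\{1,\sum_{\ell\in\hat N(j)}y_\ell\Big\},\qquad c(p):=\varphi(p)-p\,\varphi'(p).
$$

Concavity gives $c(p)\ge0=c(0)$.

Each reformulation below maximizes $Z^0+\sum_i\pi_iw_i$ over $y\in Y\cap\{0,1\}^{\hat n}$, subject to a family of constraints on $(w_i,y)$ for each scenario. In this notation, the cuts of Ref(OA+BC) have the form

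$$
w\le c(p)+\varphi'(p)\,a(T)+\sum_{\ell\in\hat N}\varphi'(p)\,a(N(\ell)\setminus T)\,y_\ell,\qquad p\ge0,\ T\subseteq N.\tag{OA+BC}
$$

Here $d+p$ is the point of tangency, and $T$ encodes an extreme point of the dual Benders subproblem. At a given $y$, the smallest right-hand side is $\varphi(Q(y))$.

We also refer to the submodular cuts

$$
w\le h(S)+\sum_{\ell\in\hat N}\varrho^h_\ell(S)\,y_\ell,\qquad S\subseteq\hat N.\tag{SC}
$$

The *multilinear extension* $F(y)$ of $h$ is the expected value of $h$ on a random set that contains each $\ell$ independently with probability $y_\ell$. Pipage rounding gives the following result.

**Proposition 1** (Calinescu et al. [7, 8]) *Let $H$ be an increasing submodular function, and let $y$ belong to the independence polytope of a matroid. Then there is an independent set $S$ such that $H(S)$ is at least the multilinear extension of $H$ at $y$.*

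We use the Poisson sampling device of [7]. Given $y$ and $t\in[0,1]$, let $R_t$ contain each $\ell$ independently with probability $1-e^{-ty_\ell}$. Since $h$ is increasing and $1-e^{-y_\ell}\le y_\ell$,

$$
F(y)\ge\mathbb E\,h(R_1).\tag{2}
$$

The derivative of $1-e^{-ty_\ell}$ with respect to $t$ is $y_\ell\Pr[\ell\notin R_t]$. Hence every set function $H$ satisfies

$$
\frac{d}{dt}\,\mathbb E\,H(R_t)=\sum_{\ell\in\hat N}y_\ell\,\mathbb E\,\varrho^H_\ell(R_t).\tag{3}
$$

## 3 Reformulation based on outer approximation plus scaled Benders cuts: Ref(OA+SBC)

If metaitem $\ell$ is chosen, the covered value is at least $A_\ell$. When $A_\ell>p$, the tangent at $p$ is therefore needlessly steep for every solution containing $\ell$. We lower the slope accordingly.

### 3.1 The cuts and their validity

For $p\ge0$, define

$$
\varphi_p(z):=\begin{cases}c(p)+\varphi'(p)z,&0\le z\le p,\\ \varphi(z),&z\ge p,\end{cases}
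\qquad
\theta(p,z):=\frac{\varphi_p(z)-c(p)}{z},
$$

with $\theta(p,0):=\varphi'(p)$. The function $\varphi_p$ is concave and strictly increasing, and it satisfies $\varphi_p\ge\varphi$ and $\varphi_p(0)=c(p)$. Thus $\theta(p,z)$ is positive and nonincreasing in $z$, and it equals $\varphi'(p)$ for $z\le p$.

Let $\theta_\ell(p):=\theta(p,A_\ell)$. The reformulation Ref(OA+SBC) consists of the following cuts, for all $p\ge0$ and $\tau\in\mathbb R^n_+$:

$$
w\le c(p)+\sum_{j\in N}a_j\Big(\tau_j+\sum_{\ell\in\hat N(j)}\big(\theta_\ell(p)-\tau_j\big)^+y_\ell\Big).\tag{OA+SBC}
$$

For $\tau=\varphi'(p)\mathbf 1_T$ with $T\subseteq N$, the cut reads

$$
w\le c(p)+\varphi'(p)\,a(T)+\sum_{\ell\in\hat N}\theta_\ell(p)\,a(N(\ell)\setminus T)\,y_\ell.\tag{4}
$$

**Proposition 2** *For each $S\subseteq\hat N$, the point $(w,\mathbf 1_S)$ satisfies all the cuts (OA+SBC) if and only if $w\le h(S)$. Hence Ref(OA+SBC) is an exact reformulation of Problem (1).*

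*Proof* Let $z:=q(S)$. Each $j\in N(S)$ is covered by some $\ell\in S$, and $A_\ell\le z$. The factor multiplying $a_j$ in (OA+SBC) is therefore at least $\theta_\ell(p)\ge\theta(p,z)$. The factors of the other items are nonnegative. So the right-hand side is at least

$$
c(p)+z\,\theta(p,z)=\varphi_p(z)\ge h(S).
$$

Conversely, at $y=\mathbf 1_S$, the cut (4) with $p=q(S)$ and $T=N(S)$ reduces to $w\le h(S)$. □

### 3.2 Separation of fractional points

Number the metaitems so that $A_1\le\dots\le A_{\hat n}$. This order does not depend on $y$, so it is computed once per scenario. Given $y\in[0,1]^{\hat n}$, we proceed in two steps.

First, each item distributes at most one unit among its metaitems, starting from the smallest:

$$
x_{j\ell}:=\min\Big\{y_\ell,\ 1-\sum_{k<\ell}x_{jk}\Big\}\ \text{ if }\ell\in\hat N(j),\qquad x_{j\ell}:=0\ \text{ otherwise}.
$$

Let $u_\ell:=\sum_ja_jx_{j\ell}$ and $L:=\{\ell:u_\ell>0\}$. Then $\sum_\ell u_\ell=Q(y)$ and $u_\ell\le A_\ell y_\ell$. In particular, $A_\ell$ and $y_\ell$ are positive for $\ell\in L$.

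Second, let the *water level* $p^*$ be the smallest $p\ge0$ such that

$$
\sum_{\ell\in L}\frac{u_\ell}{\max\{p,A_\ell\}}\le1.\tag{5}
$$

The left-hand side is continuous, nonincreasing, and tends to zero. So $p^*$ exists, and (5) is tight at $p^*$ if $p^*>0$. For $\ell\in L$, let $z_\ell:=\max\{p^*,A_\ell\}$ and $\nu_\ell:=u_\ell/z_\ell$. These quantities satisfy

$$
0\le x_{j\ell}\le y_\ell,\quad \sum_\ell x_{j\ell}\le1,\quad 0<\nu_\ell\le y_\ell,\quad \sum_{\ell\in L}\nu_\ell\le1,\quad \nu_\ell z_\ell=\sum_ja_jx_{j\ell}.\tag{6}
$$

Finally, define

$$
\Gamma(y):=\sum_{\ell\in L}\nu_\ell\,\varphi(z_\ell).
$$

The numbers $\nu_\ell$ and $z_\ell$ do not depend on the utility function. Thus $\Gamma(y)$ is linear in $\varphi$, a fact used in both appendices.

**Proposition 3** *For every $y\in[0,1]^{\hat n}$, the smallest right-hand side of (OA+SBC) is $\Gamma(y)$. If the metaitems are sorted and $f$ and $f'$ can be evaluated in constant time, a cut attaining this value can be computed in time $O(|E|)$.*

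*Proof* Fix $p$ and $\tau$. By the first two relations in (6), each item $j$ satisfies

$$
\tau_j+\sum_{\ell\in\hat N(j)}(\theta_\ell(p)-\tau_j)^+y_\ell\ \ge\ \sum_\ell x_{j\ell}\,\theta_\ell(p).\tag{7}
$$

The right-hand side of the cut is therefore at least

$$
c(p)+\sum_{\ell\in L}u_\ell\,\theta(p,A_\ell)\ \ge\ \sum_{\ell\in L}\nu_\ell\big(c(p)+z_\ell\,\theta(p,z_\ell)\big)=\sum_{\ell\in L}\nu_\ell\,\varphi_p(z_\ell)\ \ge\ \Gamma(y).\tag{8}
$$

Now take $p=p^*$. Then $c(p^*)(1-\sum_\ell\nu_\ell)=0$, $\theta(p^*,A_\ell)=\theta(p^*,z_\ell)$, and $z_\ell\ge p^*$. Both inequalities in (8) are thus equalities.

It remains to choose $\tau$ so that (7) is tight. If $\sum_\ell x_{j\ell}<1$, then $x_{j\ell}=y_\ell$ on $\hat N(j)$, and $\tau_j:=0$ works. Otherwise, let $k$ be the first index with $\sum_{\ell\le k}x_{j\ell}=1$, and set $\tau_j:=\theta_k(p^*)$. For $\ell\in\hat N(j)$ with $\ell<k$, we have $x_{j\ell}=y_\ell$ and $\theta_\ell(p^*)\ge\tau_j$. For $\ell>k$, we have $x_{j\ell}=0$ and $\theta_\ell(p^*)\le\tau_j$. Again (7) is tight.

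One pass through the sorted metaitems, storing the undistributed amount of each item, gives $x$, $u$, and the indices $k$ in time $O(|E|)$. Between two consecutive sizes, and beyond the largest one, the left-hand side of (5) is a prefix sum of the $u_\ell$ divided by $p$, plus a suffix sum of the $u_\ell/A_\ell$. A second pass therefore finds $p^*$ in time $O(\hat n)$. The coefficients then require $O(\hat n)$ evaluations of $f$ and $f'$, and constant work per edge. □

## 4 On the strength of the new inequalities

We compare the new cuts first with those of [9], and then with the optimal value of Problem (1).

### 4.1 Comparison between Ref(OA+BC) and Ref(OA+SBC)

**Proposition 4** *The following statements hold.*

1. *For each $p\geq0$ and $T\subseteq N$, the cut (4) dominates (OA+BC) coefficient by coefficient.*
2. *We have $\Gamma(y)\le\varphi(Q(y))$, with equality if $A_\ell\le Q(y)$ for all $\ell\in L$. If $f$ is strictly concave, equality holds only in this case.*
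3. *For $f(z)=1-\exp(-z/\lambda)$ and a cardinality constraint, the integrality gap of Ref(OA+BC) can be arbitrarily close to $\hat n$.*

*Proof* Part 1 follows from $\theta_\ell(p)\le\varphi'(p)$.

For part 2, consider a random variable that takes the value $z_\ell$ with probability $\nu_\ell$, and the value $0$ with the remaining probability. Its mean is $Q(y)$, so Jensen's inequality gives the bound. If $A_\ell\le Q(y)$ for all $\ell\in L$, then $p^*\le Q(y)$ by (5). The variable never exceeds its mean and is thus constant. Otherwise, it exceeds its mean with positive probability, and strict concavity makes the inequality strict.

For part 3, let $N=\hat N=M$ and $N(\ell)=\{\ell\}$, with equiprobable scenarios and $d_i=0$. Set $a_{ii}=A$ and $a_{ij}=0$ for $j\ne i$, and allow one metaitem to be chosen. Then $Z^0=0$ and $Z=f(A)/\hat n$. The point $y_\ell=1/\hat n$ has value $f(A/\hat n)$ in the relaxation. The ratio tends to $\hat n$ as $A\to\infty$. □

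**Example 1** Let $f(z)=1-e^{-z}$, $d=0$, $a=(1,3)$, $N(1)=\{1\}$, and $N(2)=\{1,2\}$. For $p=1$ and $T=\{1\}$, the cuts (OA+BC) and (4) are, to three decimals,

$$
w\le0.632+1.104\,y_2\qquad\text{and}\qquad w\le0.632+\mathbf{0.538}\,y_2 .
$$

### 4.2 The integrality gap of Ref(OA+SBC)

The derivative $f'$ is *completely monotone* if it is smooth on $(0,\infty)$ and satisfies $(-1)^kf^{(k+1)}\ge0$ there for all $k\ge0$. Examples are

$$
1-e^{-z/\lambda},\qquad \log(z+\lambda),\qquad \frac{z}{z+\lambda},\qquad (z+\lambda)^\rho\qquad(\lambda>0,\ 0<\rho\le1).
$$

The next two estimates hold at every point of the cube and do not involve $Y$.

**Proposition 5** *If $f'$ is completely monotone, then $F(y)\ge\kappa\,\Gamma(y)$ for all $y\in[0,1]^{\hat n}$.*

**Proposition 6** *For every utility function, $F(y)\ge\alpha\,\Gamma(y)$ for all $y\in[0,1]^{\hat n}$.*

Appendices A and B contain the proofs. Our main result follows from them.

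**Theorem 1** *Suppose that Problem (1) has a matroid constraint, and let $Z^{\rm SBC}$ be the value of the continuous relaxation of Ref(OA+SBC). Then*

$$
Z^{\rm SBC}-Z^0\le\frac{e}{e-1}\,(Z-Z^0)\quad\text{if $f'$ is completely monotone,}
$$

*and $Z^{\rm SBC}-Z^0\le(Z-Z^0)/\alpha$ for every utility function.*

*Proof* By Proposition 3, $Z^{\rm SBC}-Z^0=\max_{y\in Y}\sum_i\pi_i\Gamma_i(y)$. The function $\sum_i\pi_ih_i$ is increasing and submodular, with multilinear extension $\sum_i\pi_iF_i$. Proposition 1 thus gives $\sum_i\pi_iF_i(y)\le Z-Z^0$ for every $y\in Y$. Now apply Proposition 5 or Proposition 6 to each scenario. □

### 4.3 Tightness of the two constants

**Proposition 7** *Consider instances of Problem (1) with a cardinality constraint.*

1. *For every fixed utility function, the supremum of the integrality gap of Ref(OA+SBC) is at least $e/(e-1)$.*
2. *Over all utility functions, the supremum is $1/\alpha$.*
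3. *For every fixed utility function and $\varepsilon>0$, it is $\mathcal{NP}$-hard to compute an upper bound with gap at most $e/(e-1)-\varepsilon$.*

*Proof* Take integers $s>s'\ge0$ and $k\ge2$, and let $\eta:=1-s'/s$. There are $\hat n=sk$ metaitems, of which at most $k$ may be chosen. For each $s$-element set $C\subseteq\hat N$, create an item $j_C$ covered exactly by $C$. For each $\ell$, create a further item $j_\ell$ covered only by $\ell$.

The scenarios are the pairs $(C,D)$ of disjoint subsets of $\hat N$ with $|C|=s$ and $|D|=s'$. They are equiprobable and have zero offset. In scenario $(C,D)$, item $j_C$ has value $\eta$, the items $j_\ell$ with $\ell\in D$ have value $1$, and all other items have value $0$.

At the feasible point $y_\ell=1/s$, every scenario has $Q(y)=1\ge\max_\ell A_\ell$. By Proposition 4, $Z^{\rm SBC}-Z^0\ge\varphi(1)$. By symmetry, every set $S$ of $k$ metaitems is optimal. As $k\to\infty$, a random scenario satisfies

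$$
\Pr[S\cap D=\emptyset]\to(1-1/s)^{s'},\qquad \Pr[S\cap(C\cup D)=\emptyset]\to(1-1/s)^{s+s'}.
$$

For part 1, take $s'=0$. Then $Z-Z^0$ tends to $(1-(1-1/s)^s)\varphi(1)$, which tends to $\kappa\varphi(1)$ as $s\to\infty$.

For part 2, first evaluate $S$ with the function $\min\{z,1\}$. Its value is

$$
1-(1-\eta)\Pr[S\cap D=\emptyset]-\eta\Pr[S\cap(C\cup D)=\emptyset].
$$

Let $k\to\infty$, and then let $s\to\infty$ with $\eta\to\eta_0:=1/(e-1)$. The value tends to $1-e^{\eta_0-1}(1-\kappa\eta_0)=\alpha$. The utility functions $-\delta\log(e^{-z/\delta}+e^{-1/\delta})$ converge uniformly to $\min\{z,1\}$ as $\delta\downarrow0$. So the supremum is at least $1/\alpha$, and Theorem 1 gives equality.

For part 3, take a maximum $k$-coverage instance with $n$ items. Create one scenario per item, with probability $1/n$ and zero offset, in which that item has value $1$ and all others have value $0$. The value of $S$ is then $Z^0+\varphi(1)|N(S)|/n$. Feige [11] proved that approximating the optimal value of maximum $k$-coverage within a ratio $1-1/e+\varepsilon'$ is $\mathcal{NP}$-hard for every $\varepsilon'>0$. □

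### 4.4 Summary of the results on the three families of cuts

The table gives the worst-case gaps under a matroid constraint. Separation times are per scenario and exclude the initial sorting.

| Cuts | Separation of fractional points | Gap, $f'$ completely monotone | Gap, all utilities |
|---|---|---|---|
| (SC) [7, 16] | $\mathcal{NP}$-hard in general | $e/(e-1)$ | $e/(e-1)$ |
| (OA+BC) [9] | $O(\lvert E\rvert)$ | unbounded | unbounded |
| (OA+SBC) | $O(\lvert E\rvert)$ | $e/(e-1)$ | $1.7127\ldots$ |

## 5 Approaching the gap $e/(e-1)$ for arbitrary utility functions

By Proposition 7, the linear-time cuts do not reach $e/(e-1)$ for all utilities. We now give a compact formulation that implies all the cuts (SC) up to a factor close to one. It combines the partial enumeration used by Sviridenko [19] with the disjunctive formulation of Balas [4], in the spirit of Bienstock [6].

Fix an integer $r\ge1$. For each $K\subseteq\hat N$ with $|K|\le r$, define a face $B_K$ of the unit cube. If $|K|<r$, let $B_K:=\{\mathbf 1_K\}$. If $|K|=r$, let

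$$
B_K:=\big\{y\in[0,1]^{\hat n}:\ y_\ell=1\text{ for }\ell\in K,\ \ y_\ell=0\text{ whenever }\varrho^q_\ell(K)>q(K)/r\big\}.
$$

Every vector $\mathbf 1_S$ lies in one of these faces. Indeed, if $|S|\ge r$, build $K$ by $r$ greedy steps for $q$ within $S$. By submodularity, every remaining element of $S$ has marginal contribution at most $q(K)/r$.

The formulation Ref(D$_r$) imposes, for each scenario,

$$
\begin{gathered}
\lambda\ge0,\qquad\sum_K\lambda_K=1,\qquad y=\sum_Ky^K,\qquad y^K\in\lambda_KB_K,\\
0\le x^K_j\le\min\Big\{\lambda_K,\sum_{\ell\in\hat N(j)}y^K_\ell\Big\},\qquad w\le\sum_K\lambda_K\,\varphi\Big(\frac{1}{\lambda_K}\sum_ja_jx^K_j\Big),
\end{gathered}\tag{9}
$$

where a term with $\lambda_K=0$ is read as zero. This system has $O(\hat n^r(n+\hat n))$ variables and linear constraints, and one further convex constraint.

**Proposition 8** *For every utility function, Ref(D$_r$) is an exact reformulation of Problem (1). If $(w,y)$ belongs to a solution of (9), then $\big((1-\frac1{4r})w,\,y\big)$ satisfies all the cuts (SC). Under a matroid constraint, the integrality gap of Ref(D$_r$) is at most $\frac{4r}{4r-1}\cdot\frac e{e-1}$.*

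*Proof* The projection of (9) onto $(w,y)$ is the convex hull of the union of the sets $\{(w,y):y\in B_K,\ w\le\varphi(Q(y))\}$. Binary vectors are vertices of the cube, and each lies in some $B_K$. This proves exactness.

For the second claim, it suffices by linearity to show that

$$
h(S)+\sum_\ell\varrho^h_\ell(S)y_\ell\ge\Big(1-\frac1{4r}\Big)\varphi(Q(y)),\qquad y\in B_K,\ S\subseteq\hat N.\tag{10}
$$

By Lemma 2 in Appendix B, we may assume that $\varphi(z)=\min\{z,b\}$ with $b>0$. Since $y_\ell=1$ on $K$, submodularity shows that replacing $S$ by $S\cup K$ does not increase the left-hand side. So assume $K\subseteq S$.

Let $V:=\min\{Q(y),b\}$ and $\delta:=V-q(S)$. If $\delta\le0$, then $h(S)\ge V$ and (10) holds. This covers the case $|K|<r$, where $Q(y)=q(K)$.

Suppose that $\delta>0$. Then $h(S)=V-\delta$. Every $\ell$ with $y_\ell>0$ satisfies $\varrho^q_\ell(S)\le q(K)/r\le V/r$, and hence

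$$
\varrho^h_\ell(S)\ge\min\{\delta,\varrho^q_\ell(S)\}\ge\min\{1,r\delta/V\}\,\varrho^q_\ell(S).
$$

Moreover, $\sum_\ell\varrho^q_\ell(S)y_\ell\ge Q(y)-q(S)\ge\delta$. The left-hand side of (10) is therefore at least

$$
V-\delta+\delta\min\{1,r\delta/V\}\ge V-\frac V{4r}.
$$

For the last claim, we follow the argument of [7]. Let $W:=(1-\frac1{4r})w$. The cuts (SC) and identity (3) give $\frac d{dt}\mathbb E\,h(R_t)\ge W-\mathbb E\,h(R_t)$. Integrating and using (2), we obtain $F(y)\ge\kappa W$. Proposition 1 completes the proof, as in Theorem 1. □

## 6 Conclusions

Scaling the slopes of the cuts of [9] preserves their linear-time separation and makes the integrality gap constant under a matroid constraint. For completely monotone marginal utilities, the constant is best possible unless $\mathcal P=\mathcal{NP}$.

Our results are theoretical, and we have not tested the cuts computationally. By Proposition 4, they improve on (OA+BC) only at points where, in some scenario, a single metaitem is larger than the fractional coverage $Q(y)$. At the other points, Propositions 5 and 6 give a guarantee for the original cuts. We leave open whether a family with linear-time separation can attain $e/(e-1)$ for all utility functions.

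## A Proof of Proposition 5

Fix $y$, and let $x$, $L$, $\nu$, and $z$ be as in Sect. 3.2. We first treat exponential functions. The idea is to shrink the random set and the item values simultaneously, at rates chosen to compensate for the overlaps between metaitems.

**Lemma 1** *For every $\sigma>0$,*

$$
\mathbb E\big[1-e^{-\sigma q(R_1)}\big]\ge\kappa\sum_{\ell\in L}\nu_\ell\big(1-e^{-\sigma z_\ell}\big).
$$

*Proof* Let $\gamma(\zeta):=(1-e^{-\zeta})/\zeta$, with $\gamma(0):=1$. This function is smooth, positive, and decreasing. Define $v_j(t)$ and $\zeta_\ell(t)$, for $j\in N$ and $\ell\in L$, by

$$
v_j(0)=\sigma a_j,\qquad v_j'=-v_j\sum_{\ell\in L}x_{j\ell}\,\gamma(\zeta_\ell),\qquad \zeta_\ell=\frac1{\nu_\ell}\sum_{j}v_jx_{j\ell}.\tag{11}
$$

Any local solution satisfies $0\le v_j(t)\le v_j(0)$ for $t\geq0$, so the solution exists on $[0,1]$. By (6), $\zeta_\ell(0)=\sigma z_\ell$. Writing $v(t;T):=\sum_{j\in T}v_j(t)$, let

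$$
g(t):=\sum_{\ell\in L}\nu_\ell\big(1-e^{-\zeta_\ell(t)}\big),\qquad \Phi(t):=\mathbb E\,e^{-v(t;N(R_{1-t}))}.
$$

We have $\Phi(1)=1$, and we must prove that $1-\Phi(0)\ge\kappa\,g(0)$.

*Step 1: $\Phi'\ge g\Phi$.* Let $T:=N(R_{1-t})$. By (3) and the chain rule,

$$
\Phi'(t)=\mathbb E\Big[e^{-v(t;T)}\Big(-\sum_{j\in T}v_j'+\sum_{\ell\in\hat N}y_\ell\big(1-e^{-v(t;N(\ell)\setminus T)}\big)\Big)\Big].\tag{12}
$$

Fix $T$ and $\ell\in L$, and let $\rho:=\sum_{j\notin T}v_jx_{j\ell}/y_\ell$. Since $x_{j\ell}\le y_\ell$, we have $\rho\le v(t;N(\ell)\setminus T)$. Since $\nu_\ell\le y_\ell$, we also have $\rho\le\zeta_\ell$. Hence

$$
y_\ell\big(1-e^{-v(t;N(\ell)\setminus T)}\big)\ge y_\ell\,\rho\,\gamma(\rho)\ge\gamma(\zeta_\ell)\sum_{j\notin T}v_jx_{j\ell}.
$$

By (11),

$$
-\sum_{j\in T}v_j'=\sum_{\ell\in L}\gamma(\zeta_\ell)\sum_{j\in T}v_jx_{j\ell}.
$$

The terms with $\ell\notin L$ in (12) are nonnegative. Thus, for every $T$, the factor multiplying $e^{-v(t;T)}$ is at least $\sum_{\ell\in L}\gamma(\zeta_\ell)\nu_\ell\zeta_\ell=g(t)$.

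*Step 2: $g'\ge g^2-g$.* By (11),

$$
-g'=\sum_jv_j\Big(\sum_{\ell\in L}x_{j\ell}e^{-\zeta_\ell}\Big)\Big(\sum_{\ell\in L}x_{j\ell}\gamma(\zeta_\ell)\Big).
$$

Both $e^{-\zeta}$ and $\gamma(\zeta)$ are decreasing in $\zeta$, and $\sum_\ell x_{j\ell}\le1$. By Chebyshev's sum inequality, the product of the two inner sums is at most $\sum_{\ell\in L}x_{j\ell}e^{-\zeta_\ell}\gamma(\zeta_\ell)$. It follows that

$$
-g'\le\sum_{\ell\in L}\nu_\ell e^{-\zeta_\ell}\big(1-e^{-\zeta_\ell}\big)=g-\sum_{\ell\in L}\nu_\ell\big(1-e^{-\zeta_\ell}\big)^2\le g-g^2.
$$

The last step uses the Cauchy–Schwarz inequality and $\sum_\ell\nu_\ell\le1$.

*Step 3: integration.* Let $\Lambda(t):=\exp(-\int_0^tg)$. By Step 1, $\Phi\Lambda$ is nondecreasing, so $\Phi(0)\le\Lambda(1)$. By Step 2, $(g\Lambda)'=(g'-g^2)\Lambda\ge-g\Lambda$, so $g(t)\Lambda(t)\ge g(0)e^{-t}$. Therefore

$$
1-\Phi(0)\ge1-\Lambda(1)=\int_0^1g(t)\Lambda(t)\,dt\ge\kappa\,g(0).\qquad\square
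$$

*Proof of Proposition 5* By Bernstein's theorem [17, Theorem 1.4], there is a nonnegative measure $\mu$ on $[0,\infty)$ such that $f'(z)=\int e^{-\sigma z}\,d\mu(\sigma)$ for $z>0$. Thus

$$
\varphi(z)=\mu(\{0\})\,z+\int_{(0,\infty)}\frac{e^{-\sigma d}}{\sigma}\big(1-e^{-\sigma z}\big)\,d\mu(\sigma).
$$

Dividing the inequality of Lemma 1 by $\sigma$ and letting $\sigma\downarrow0$ gives $\mathbb E\,q(R_1)\ge\kappa\sum_\ell\nu_\ell z_\ell$. Since $\nu$ and $z$ do not depend on $\sigma$, integration gives $\mathbb E\,h(R_1)\ge\kappa\,\Gamma(y)$. The claim follows from (2). □

## B Proof of Proposition 6

We begin with a standard reduction to truncated linear functions.

**Lemma 2** *On any finite subset of $\mathbb R_+$, the function $\varphi$ coincides with a nonnegative combination of functions $\min\{z,b\}$ with $b>0$.*

*Proof* Add $0$ to the set and list its elements as $0=b_0<\dots<b_k$. Let $s_l$ be the slope of the chord of $\varphi$ over $[b_{l-1},b_l]$, and let $s_{k+1}:=0$. The slopes are nonincreasing, and $\varphi(z)=\sum_{l=1}^k(s_l-s_{l+1})\min\{z,b_l\}$ on the set. □

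For $U\ge0$, define

$$
\Psi(U):=\max_{0\le\eta\le U}e^{\eta-U}(1-\kappa\eta).
$$

The function $e^\eta(1-\kappa\eta)$ increases up to $\eta_0=1/(e-1)$ and decreases afterwards. Hence $\Psi(U)=1-\kappa U$ for $U\le\eta_0$, and $\Psi(U)=\kappa e^{\eta_0-U}$ for $U\ge\eta_0$. Both pieces have slope $-\kappa$ at $\eta_0$, so $\Psi$ is convex. As $\Psi(0)=1$ and $\Psi(1)=1-\alpha$,

$$
\Psi(U)\le1-\alpha U,\qquad 0\le U\le1.\tag{13}
$$

We also have

$$
e^{-\beta}\,\Psi\big((U-\beta)^+\big)\le\Psi(U),\qquad U,\beta\ge0.\tag{14}
$$

For $\beta\le U$, the left-hand side is the maximum defining $\Psi(U)$ restricted to $\eta\le U-\beta$. For $\beta>U$, it equals $e^{-\beta}\le e^{-U}\le\Psi(U)$.

Fix $y$. For $K\subseteq\hat N$ and $v\in\mathbb R^n_+$, write $v(T):=\sum_{j\in T}v_j$, and let

$$
\xi_j(K):=\min\Big\{1,\sum_{\ell\in K\cap\hat N(j)}y_\ell\Big\},\qquad \Delta(K,v):=\mathbb E\Big[\big(1-v(N(R_1\cap K))\big)^+\Big].
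$$

The function $\Delta(K,\cdot)$ is convex and nonincreasing. Its convexity allows us to locate the worst item values at a vertex of a polytope.

**Lemma 3** *If $v(N(\ell))\le1$ for all $\ell\in K$ and $0\le U\le\sum_jv_j\xi_j(K)$, then $\Delta(K,v)\le\Psi(U)$.*

*Proof* We use induction on $|K|$. The claim is trivial for $U=0$, which covers $K=\emptyset$. Let $U>0$ and $J:=\{j:\xi_j(K)>0\}$. Consider the polytope

$$
P:=\Big\{\tilde v\in\mathbb R^J_+:\ \sum_{j\in J}\tilde v_j\xi_j(K)=U,\ \ \tilde v(N(\ell))\le1\text{ for all }\ell\in K\Big\},
$$

whose points are extended by zero outside $J$. Restricting $v$ to $J$ and scaling it down gives a point of $P$ without decreasing $\Delta$. By convexity, some vertex $v^*$ of $P$ satisfies $\Delta(K,v)\le\Delta(K,v^*)$.

Suppose that $v^*(N(\ell))=1$ for some $\ell\in K$. The positive part in the definition of $\Delta$ then vanishes whenever $\ell\in R_1$. By independence,

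$$
\Delta(K,v^*)=e^{-y_\ell}\,\Delta(K\setminus\{\ell\},v^*).
$$

Removing $\ell$ lowers $\xi_j$ by at most $y_\ell$ for $j\in N(\ell)$ and leaves the other $\xi_j$ unchanged. Hence $\sum_jv^*_j\xi_j(K\setminus\{\ell\})\ge(U-y_\ell)^+$. The induction hypothesis and (14) give $\Delta(K,v^*)\le\Psi(U)$.

Otherwise, the only constraints tight at $v^*$ are the equation and nonnegativity constraints. So $v^*$ has exactly one positive coordinate $j$. It satisfies $v^*_j\xi_j(K)=U$. It also satisfies $v^*_j\le1$, because some metaitem of $K$ covers $j$. The set $R_1\cap K$ covers $j$ with probability at least $1-e^{-\xi_j(K)}\ge\kappa\,\xi_j(K)$. Thus $\Delta(K,v^*)\le1-\kappa U\le\Psi(U)$. □

*Proof of Proposition 6* Apply Lemma 2 to the finite set formed by the values of $q$ and the numbers $z_\ell$. By (2), it suffices to show, for each $b>0$, that

$$
\mathbb E\min\{q(R_1)/b,\,1\}\ge\alpha U,\qquad\text{where } U:=\sum_{\ell\in L}\nu_\ell\min\{z_\ell/b,\,1\}.
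$$

Let $v:=a/b$, $K:=\{\ell:A_\ell<b\}$, and $\beta:=\sum_{\ell\notin K}y_\ell$. By (6), we have $U\le1$ and

$$
U\le\sum_{\ell\in L\setminus K}\nu_\ell+\sum_{\ell\in L\cap K}\sum_jv_jx_{j\ell}\le\beta+\sum_jv_j\xi_j(K).
$$

If $R_1$ contains a metaitem outside $K$, then $q(R_1)\ge b$. Lemma 3, (14), and (13) now give

$$
\mathbb E\Big[\big(1-q(R_1)/b\big)^+\Big]=e^{-\beta}\Delta(K,v)\le e^{-\beta}\,\Psi\big((U-\beta)^+\big)\le\Psi(U)\le1-\alpha U,
$$

which is the required inequality. □
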